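\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{{\bf E}}
\newcommand{\bits}[1]{\{0,1\}^{#1}}

\title{Almost Optimal Explicit Group Testing Algorithms to Estimate\\ the Number of Defectives up to a Polylogarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic group testing algorithm that is given an upper bound $D$ on the number of defectives among $n$ items needs $\Omega((D/\Delta^2)\log(n/D))$ tests to estimate this number up to a factor $\Delta$. Bshouty and Haddad-Zaknoon nearly matched this bound non-adaptively by a probabilistic argument. We nearly match it in polynomial time, for every $\Delta$ that is at least polylogarithmic in $n$. For each constant $\eta>0$ there is a constant $C$ such that, when $\Delta\ge\log^C n$ and $D\ge\Delta^2$, our non-adaptive algorithm makes
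$$O\left((D/\Delta^2)\,(\log(n/D)+\log\log n)^{1+\eta}\right)$$
tests.

The algorithm rests on a new explicit \emph{disperser}. For sources of length $N$, any min-entropy and constant error, its seed length is $(1+\eta)\log N+O(1)$ and its entropy loss is $O(\log N)$. Ta-Shma, Umans and Zuckerman obtained this loss with seed length $O(\log N)$. The main new step is a way to run many condensers concurrently on one shared stream of seed bits.
\end{abstract}

\section{Introduction}
In \emph{group testing}, an unknown subset $I$ of $n$ items is \emph{defective}. A \emph{test} is a set of items, and its answer tells whether the set meets $I$. The model goes back to Dorfman's scheme for blood screening~\cite{Dor43}. Often only the number $d=|I|$ is wanted, for instance to measure an infection rate~\cite{Tho62} or to set the parameters of a later search. An algorithm is \emph{non-adaptive} if it fixes all its tests before it sees any answer.

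With randomness, estimating $d$ up to a constant factor is cheap. About $\log\log d$ adaptive tests suffice~\cite{FJOPS16,BBHKS18}, and the non-adaptive complexity is $\Theta(\log n)$~\cite{DS10,BCHHO23}.

A deterministic algorithm is given a bound $D\ge d$ and must output $\hat d$ with $d/\Delta\le\hat d\le\Delta d$. Agarwal, Flodin and Mazumdar~\cite{AFM17} proved that $\Omega((D/\Delta^2)\log(n/D))$ non-adaptive tests are necessary. Bshouty and Haddad-Zaknoon~\cite{BH20} extended this bound to adaptive algorithms, and showed that $O((D/\Delta^2)(\log(n/D)+\log\Delta))$ non-adaptive tests suffice. Their proof does not yield the tests efficiently. Following Cheraghchi~\cite{Che13}, they also built polynomial time algorithms from expanders and extractors. These exceed the lower bound by a factor of $D^{o(1)}$, or by a factor quasipolynomial in $\log n$.

The object that such an algorithm needs is a \emph{disperser}. The overhead over $D/\Delta^2$ is the degree of the disperser, and the accuracy $\Delta$ is set by its entropy loss. For sources of length $N=\log n$, Ta-Shma, Umans and Zuckerman~\cite{TUZ07} constructed dispersers with loss $O(\log N)$ and degree $N^{O(1)}$. These dispersers, and the selectors built from them~\cite{Ind02,CK05}, give estimation with $(D/\Delta^2)\log^{O(1)}n$ tests. Linear or almost linear degree has been achieved as well, but at the price of losing a constant fraction of the entropy or more~\cite{TZS06,SU05,Zuc07,GUV09}. Such a loss makes $\Delta$ at least a fixed power of $D$.

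We obtain almost linear degree and logarithmic loss together. For every constant $\eta>0$, Theorem~\ref{thm:disp} gives a disperser with degree $O(N^{1+\eta})$, loss $O(\log N)$ and any constant error, at every min-entropy. The degree must be $\Omega(N)$ when the min-entropy is at most $N/2$~\cite{NZ96,RT00}. It follows (Theorem~\ref{thm:est}) that for $\Delta\ge\log^Cn$ and $D\ge\Delta^2$, where $C$ depends on $\eta$, a polynomial time non-adaptive algorithm makes
$$O\left(\frac D{\Delta^2}\left(\log\frac nD+\log\log n\right)^{1+\eta}\right)$$
tests. If $n/D\ge\log n$, this is within a factor $O(\log^\eta(n/D))$ of the lower bound for all deterministic algorithms, adaptive or not. The same construction confines any $\ell$ defectives to a list of $\ell\log^Cn$ items with $O(\ell\log^{1+\eta}(4n/\ell))$ tests. Table~\ref{tbl} compares the bounds. We do not improve the polylogarithmic overhead for constant $\Delta$, and we do not remove $\eta$ from the exponent.

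\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
Bound & Number of tests & Range of $\Delta$ & Explicit & Ref.\\
\hline\hline
Lower & $\frac D{\Delta^2}\log\frac nD$ & $1+\Omega(1)$ & -- & \cite{AFM17,BH20}\\
\hline
Upper & $\frac D{\Delta^2}\left(\log\frac nD+\log\Delta\right)$ & $1+\Omega(1)$ & No & \cite{BH20}\\
\hline
Upper & $\frac D{\Delta^2}\,2^{O((\log\log n)^3)}$ & $1+\Omega(1)$ & Yes & \cite{BH20}\\
\hline
Upper & $\frac{D^{1+o(1)}}{\Delta^2}\log n$ & above a constant & Yes & \cite{BH20}\\
\hline
Upper & $\frac D{\Delta^2}\log^{O(1)}n$ & $1+\Omega(1)$ & Yes & via \cite{TUZ07,CK05}\\
\hline
Upper & $\frac D{\Delta^2}\left(\log\frac nD+\log\log n\right)^{1+\eta}$ & at least $\log^Cn$ & Yes & Theorem~\ref{thm:est}\\
\hline
\end{tabular}
\caption{Deterministic non-adaptive estimation, up to constant factors.}
\label{tbl}
\end{table}

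As in earlier dispersers~\cite{SSZ98,TUZ07}, we take a seed from a late part of the source and use it to hash an earlier part. The bits spent on this seed are lost. We therefore need a hash function that keeps almost all the entropy and has a seed of only $O(\log N)$ bits. The extractors of~\cite{GUV09} use $O(\log^2N)$ bits for this task, and those of~\cite{DKSS13} use $O(\log N)$ bits but may lose a $1/\mathrm{polylog}\,N$ fraction of the entropy. We use $O(\log N)$ bits, and in exchange the hash works only for an $N^{-\eta}$ fraction of the source on average (Theorem~\ref{thm:hash}). This is enough for a disperser.

The hash halves the missing entropy in each of $O(\log N)$ rounds, in the spirit of~\cite{WZ99}. Normally each round must first condense the source again, at a cost of up to $\Theta(\log N)$ fresh bits. We start the condensing for all rounds at the outset, and feed it the same bits that the rounds consume. The individual condensers adapt known techniques, which we credit where they appear. To our knowledge, the concurrent schedule and its analysis are new.

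\section{Definitions and Preliminary Results}
Logarithms are base $2$, and $H$ denotes Shannon entropy. A \emph{seeded map} is a family of functions $f_y:\bits a\to\bits b$ indexed by a \emph{seed} $y$, which is always chosen uniformly. It is \emph{explicit} if $f_y(x)$ can be computed in time polynomial in $a$, $b$ and the seed length. Strings that are too short for their intended use are padded with zeros.

The \emph{multiplicity} of a function on a set $X$ is the largest number of elements of $X$ on which it takes the same value.

\begin{definition}
A seeded map $f$ is a \emph{$(k,r,\epsilon)$-hash} if the following holds for every $X$ with $|X|\le2^k$. For each $y$ one can discard a subset of $X$, of expected size at most $\epsilon|X|$, so that $f_y$ has multiplicity at most $2^r$ on the remaining elements.
\end{definition}

Discarding takes place only in the analysis. The next lemma lists the ways in which we use this notion.

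\begin{lemma}\label{lem:basic}
Let $f$ be a seeded map.
\begin{enumerate}
\item Suppose $r>0$ and $H(x\mid y,f_y(x))\le\epsilon r$ whenever $x$ is uniform on a set of size at most $2^k$. Then $f$ is a $(k,r,\epsilon)$-hash.
\item Let $f$ be a $(k,r,\epsilon)$-hash with $k$ an integer, and let $X$ be any set. After discarding at most $\epsilon|X|$ elements in expectation, $f_y$ has multiplicity at most $2^r\lceil|X|/2^k\rceil$.
\item Let $f$ be a $(k,r,\epsilon)$-hash. Let $P$ and $V$ be functions on $X$ such that $P$ has multiplicity at most $2^k$ and $(P,V)$ has multiplicity at most $2^h$. After discarding at most $\epsilon|X|$ elements in expectation, $(P,f_y(V))$ has multiplicity at most $2^{h+r}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In item 1, the conditional entropy is the expected logarithm of the number of elements that collide with $x$, including $x$ itself. Apply Markov's inequality. For item 2, split $X$ into $\lceil|X|/2^k\rceil$ sets of size at most $2^k$. For item 3, split $X$ into at most $2^h$ classes on which $(P,V)$ is injective, and split each class by the value of $P$. Apply the definition to the values of $V$ in each part.
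\end{proof}

A seeded map $f$ is a \emph{$(k,\epsilon)$-extractor} if $f_y(x)$ is within statistical distance $\epsilon$ of uniform whenever $x$ has min-entropy at least $k$. We use four known results.

\begin{lemma}[Guruswami, Umans and Vadhan \cite{GUV09}]\label{lem:guv}
For all integers $a\ge k\ge1$ and all $0<\epsilon\le1/2$, the following explicit maps on $\bits a$ exist. The implied constants are absolute.
\begin{enumerate}
\item A $(k,0,1/2)$-hash with seed length $O(\log 2a)$ and output length $O(k+\log a)$.
\item A $(k,\epsilon)$-extractor with seed length $\log a+O(\log(k/\epsilon))$ and output length $\lfloor k/2\rfloor$.
\end{enumerate}
\end{lemma}
The first item is their lossless expander. If $X$ has at least $J|X|/2$ neighbours in a graph of left degree $J$, then an average seed maps $X$ to at least $|X|/2$ distinct vertices.

\begin{lemma}[Raz \cite{Raz05}; see also \cite{Zuc07}]\label{lem:raz}
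For every constant $\gamma>0$ and all large $a$, there is an explicit seeded map $f$ from $\bits a$ to $\bits b$, with $b=\Omega(a)$ and constant seed length, that has the following property. If $x$ has min-entropy at least $\gamma a$, then $f_y(x)$ is $\gamma$-close to a distribution of min-entropy at least $(1-\gamma)b$.
\end{lemma}

\begin{lemma}[Incidence theorem \cite{BKT04,BGK06}, in the form used in \cite{Zuc07}]\label{lem:inc}
There is a constant $1\le\kappa<3/2$ such that, for every prime $p$ and every $M\le2^p$, any $M$ points and $M$ lines in the plane over $\mathbb F_{2^p}$ have $O(M^\kappa)$ incidences.
\end{lemma}

\begin{lemma}[Margulis expanders; see \cite{HLW06}]\label{lem:exp}
For every even $h$ and every integer $g\ge1$, there are explicit permutations $G_\sigma$ of $\bits h$, indexed by $\sigma\in\bits{18g}$, whose averaging operator has $\ell_2$ norm at most $2^{-g}$ on the functions of sum zero.
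\end{lemma}
These are the walks of length $6g$ in the $8$-regular Margulis graph, whose nontrivial normalized eigenvalues have absolute value at most $5\sqrt2/8<2^{-1/6}$.

\section{Polynomial Time Non-Adaptive Algorithm}
This section derives our result on estimation.

\begin{theorem}\label{thm:est}
For every constant $\eta>0$ there is a constant $C$ such that the following holds. Let $n\ge4$, $\Delta\ge\log^Cn$ and $\Delta^2\le D\le n$. There is a deterministic non-adaptive algorithm that runs in time $n\log^{O(1)}n$, makes
$$O\left(\frac D{\Delta^2}\left(\log\frac nD+\log\log n\right)^{1+\eta}\right)$$
tests and, whenever $d\le D$, outputs $\hat d$ with $d/\Delta\le\hat d\le\Delta d$.
\end{theorem}

If $D<\Delta^2$, one test of all the items is enough. The proof uses the following disperser, which we construct in Section~\ref{sec:disp}.

\begin{theorem}\label{thm:disp}
For all constants $\eta,\epsilon>0$ there is a constant $C_0$ such that the following holds for all integers $k\ge1$ and $g\ge2$. There are $J\le C_0g^{1+\eta}$ explicit functions $\Gamma_1,\ldots,\Gamma_J:\bits{k+g}\to\bits k$ such that every $X\subseteq\bits{k+g}$ with $|X|\ge g^{C_0}2^k$ satisfies
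$$|\Gamma_1(X)\cup\cdots\cup\Gamma_J(X)|\ge(1-\epsilon)2^k.$$
\end{theorem}

For sources of length $N$ and min-entropy $k'$, take $k=\lfloor k'-C_0\log N\rfloor$ and $g=N-k$. The seed length is then at most $(1+\eta)\log N+O(1)$, and the entropy loss is $O(\log N)$. (If $k<1$, the empty output will do.)

\begin{lemma}\label{lem:thr}
For every constant $\eta>0$ there is a constant $C\ge1$ such that the following holds. Let $n\ge4$ and $\Lambda=\log^Cn$, and let $1\le\ell\le n'\le n$ be integers. There is a deterministic non-adaptive algorithm ${\cal A}(\ell)$ for $n'$ items that runs in time $n\log^{O(1)}n$, makes $O(\ell\log^{1+\eta}(4n'/\ell))$ tests and satisfies the following.
\begin{enumerate}
\item If $|I|\le\ell$, it outputs $0$ together with a superset of $I$ of size less than $\Lambda\ell$.
\item If $|I|\ge\Lambda\ell$, it outputs $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g=\lceil\log(4n'/\ell)\rceil$, let $\bar J=\lceil C_0g^{1+\eta}\rceil$, and let $k$ be the least integer with $2^k>2\ell\bar J$. Label the items by distinct strings in $\bits{k+g}$, and apply Theorem~\ref{thm:disp} with $\epsilon=1/2$. For each $z\in\bits k$, test the set of items $x$ such that $\Gamma_j(x)=z$ for some $j$. This makes $2^k\le4\ell\bar J$ tests. Output $1$ if at least half of them are positive, and $0$ otherwise.

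Since $g\le\log n+3$, we have $g^{C_0}2^k\le\Lambda\ell$ for a suitable $C$. This proves item 2. If $|I|\le\ell$, then at most $\ell\bar J<2^k/2$ tests are positive. The items that lie only in positive tests include $I$, and by Theorem~\ref{thm:disp} there are fewer than $\Lambda\ell$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
We run ${\cal A}$ on a geometric sequence of thresholds, as in~\cite{BH20}, after grouping the items. Let $\beta=\lfloor\Delta^2/(2\Lambda)\rfloor$. Since $\Delta\ge\Lambda\ge2$, we have $\beta\ge\Delta^2/(4\Lambda)$. Divide the items into $n'=\lceil n/\beta\rceil\le8\Lambda n/\Delta^2$ blocks of size at most $\beta$, and treat each block as one item. The number $d'$ of defective blocks satisfies $d'\le d\le\beta d'$.

Let $m=\lceil\log(D/\Delta^2)\rceil$, so that $2^m\le n'$. Run ${\cal A}(2^i)$ on the blocks for $i=0,\ldots,m$, and also test the set of all items. If that test is negative, output $0$. Otherwise let $\ell$ be the largest $2^i$ for which ${\cal A}(2^i)$ outputs $1$, or let $\ell=1$ if there is none. Output $\hat d=\Delta\ell$.

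We have $d\ge\ell$. If $\ell=2^m$, then $d\le D\le\Delta^2\ell$. Otherwise ${\cal A}(2\ell)$ outputs $0$, so $d\le2\beta\Lambda\ell\le\Delta^2\ell$. In both cases $d/\Delta\le\hat d\le\Delta d$. The number of tests is
$$O\left(\sum_{i=0}^m2^i\log^{1+\eta}\frac{4n'}{2^i}\right)=O\left(2^m\log^{1+\eta}\frac{4n'}{2^m}\right),$$
and $4n'/2^m\le32\Lambda n/D$.
\end{proof}

\section{Dispersers of Almost Linear Degree}\label{sec:disp}
We now derive Theorem~\ref{thm:disp} from the following result, which is proved in Section~\ref{sec:hash}.

\begin{theorem}\label{thm:hash}
For every constant $\eta>0$ and all integers $k\ge1$ and $g\ge2$, there is an explicit seeded map $F_\sigma:\bits{k+g}\to\bits k$ with seed length $O(\log g)$ such that every $X$ with $|X|\le2^k$ satisfies
$$\E_\sigma|F_\sigma(X)|\ge\Omega(g^{-\eta})\,|X|.$$
The implied constants depend only on $\eta$.
\end{theorem}

We will extract $\sigma$ from a window of the input, and apply $F_\sigma$ to the prefix that precedes the window. Extracting from a window costs a degree roughly proportional to its length. So we need a family of windows of small total length, one of which is useful for any given set.

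Fix an integer $q\ge1$ and let $\rho=\lceil g^{1/q}\rceil$. A \emph{window} is a pair $(a,b)$ such that $0\le a<g$ and, for some $0\le j<q$,
$$\rho^j\mbox{ divides }a\qquad\mbox{and}\qquad b=\min(g,a+\rho^{j+1}).$$
There are at most $qg$ windows, and
\begin{equation}\label{eq:len}
\sum_{(a,b)}(b-a)\le\sum_{j<q}\left(\frac g{\rho^j}+1\right)\min(g,\rho^{j+1})\le2q\rho g.
\end{equation}
Let $X\subseteq\bits{k+g}$, and let $L\ge2$ be an integer. A string $u$ of length $k+a$ is \emph{rich} for the window $(a,b)$ if the elements of $X$ that begin with $u$ have at least $L$ distinct prefixes of length $k+b$.

\begin{lemma}\label{lem:rich}
If $|X|\ge3qgL^q2^k$, then some window has at least $2^k$ rich strings.
\end{lemma}
\begin{proof}
We delete elements of $X$ in steps. As long as some string of length at least $k$ is a prefix of at least $L^q$ remaining elements, choose a longest such string $v$. Let its length be $k+a_0$. Then $a_0<g$, and fewer than $2L^q$ remaining elements begin with $v$.

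For $j=0,\ldots,q-1$, let $a_{j+1}$ be the minimum of $g$ and the first multiple of $\rho^{j+1}$ that exceeds $a_j$. Then $a_q=g$. Whenever $a_j<g$, there is a window $(a_j,b)$ with $b\ge a_{j+1}$. Some extension of $v$ is rich for one of these windows, even with respect to the remaining elements. Otherwise at most $(L-1)^q$ remaining elements would begin with $v$. Record this extension and its window, and delete all the elements that begin with $v$.

A recorded string has no remaining elements afterwards, so the recorded strings are distinct. The process ends with fewer than $L^q2^k$ elements. It therefore takes at least $(3qg-1)2^k/2\ge qg2^k$ steps, and some window is recorded at least $2^k$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disp}]
We may assume that $k$ is even, since otherwise we can use $k+1$ and drop the last output bit. Let $F$ be given by Theorem~\ref{thm:hash} with a small constant $\eta'$ in place of $\eta$. Let $s=O(\log g)$ be its seed length, with $s\ge2$, and let $\gamma=\Omega(g^{-\eta'})$ be the factor in its guarantee. Put $L=2^{2s}$.

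For each window $(a,b)$, Lemma~\ref{lem:guv} gives a $(2s,\gamma/2)$-extractor $E$ from strings of length $b-a$, padded if necessary, to $\bits s$. It has $(b-a)(s/\gamma)^{O(1)}$ seeds. Write $x=(u,v,w)$ with $|u|=k+a$ and $|v|=b-a$. For each seed $y$ of $E$, include the function
$$x\longmapsto F_{E_y(v)}(u).$$
By (\ref{eq:len}), there are at most $2q\rho g(s/\gamma)^{O(1)}$ functions in all.

Suppose $|X|\ge3qgL^q2^k$, which is $g^{O(1)}2^k$. By Lemma~\ref{lem:rich}, some window has a set $U$ of exactly $2^k$ rich strings. For each $\sigma$, choose a largest set $U_\sigma\subseteq U$ on which $F_\sigma$ is injective. Then $\E_\sigma|U_\sigma|\ge\gamma2^k$.

For $u\in U$, let $\Sigma_u$ be the set of values $E_y(v)$, over all $y$ and all $(u,v,w)\in X$. At least $2^{2s}$ distinct strings $v$ occur here, so $\Sigma_u$ misses at most a $\gamma/2$ fraction of $\bits s$. Hence
$$\E_\sigma\,|\{u\in U_\sigma:\sigma\in\Sigma_u\}|\ge\gamma2^k/2.$$
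Fix a $\sigma$ that attains this bound. The values $F_\sigma(u)$ for these $u$ are distinct, and each is the image of an element of $X$ under one of our functions. So the union $A$ of the images of $X$ has density at least $\gamma/2$.

Finally, compose every function with every permutation from Lemma~\ref{lem:exp}, with norm bound $\lambda\le\sqrt{\epsilon\gamma/2}$. This multiplies the number of functions by $(1/(\epsilon\gamma))^{O(1)}$. The averaged indicator of $A$ vanishes on each string that is still missed. By the norm bound, such strings have density at most $2\lambda^2/\gamma\le\epsilon$.

The exponents of $s/\gamma$ and $1/(\epsilon\gamma)$ above are absolute constants. Taking $q$ large and $\eta'$ small therefore gives $J=O(g^{1+\eta})$.
\end{proof}

\section{Hashing with a Logarithmic Seed}\label{sec:hash}
It remains to prove Theorem~\ref{thm:hash}. We prepare two hashes and then combine them. The first removes all the excess length of a string and loses a small fraction of that excess. The second shortens a string of low entropy and loses a polynomially small fraction of the entropy.

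\subsection{Hashes Using Condensers and Expanders}
We begin with repeated condensing, as in~\cite{WZ99}.

\begin{lemma}\label{lem:short}
For every constant $0<\delta<1$, all large $a$ and all integers $0\le m\le a$, there is an explicit $(m,\delta a,\delta)$-hash from $\bits a$ to $\bits m$ with constant seed length.
\end{lemma}
\begin{proof}
Apply the map of Lemma~\ref{lem:raz}, with $\gamma=\delta^2/12$, to the input $\lceil a/b\rceil=O(1)$ times with independent seeds. Output the first $m$ bits of the concatenated blocks.

Let $x$ be uniform on $X$, where $|X|\le2^m$, and put $j=\lfloor\log|X|-2\gamma a\rfloor$. By Lemma~\ref{lem:basic}(1), it suffices to show that $H(x\mid y,\mbox{output})\le12\gamma a$. This is clear if $j\le0$, so assume $j>0$.

Consider a block that contains one of the first $j$ output bits, and fix the earlier seeds. The earlier blocks divide $X$ into at most $2^j$ classes. With probability at least $1-2^{-\gamma a}$, the class of $x$ has size at least $2^{\gamma a}$. Given such a class and its own constant-length seed, the block has entropy at least $(1-2\gamma)b-O(1)$.

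So, for large $a$, the conditional entropy of the block is within $3\gamma b$ of its length, and the same holds for each of its prefixes. In particular $b\le2a$. At most $a/b+1$ blocks are involved. Hence the first $j$ bits have entropy at least $j-9\gamma a$ given $y$, and
$$H(x\mid y,\mbox{output})\le\log|X|-j+9\gamma a\le12\gamma a.\qedhere$$
\end{proof}

Next we make the loss proportional to the number of bits removed, rather than to the input length. We use the zig-zag construction for sources of high entropy~\cite{GW97,RVW00,CRVW02}.

\begin{lemma}\label{lem:long}
For every constant $0<\delta<1$, all large $g$ and all $k\ge1$, there is an explicit $(k,\delta g,\delta)$-hash from $\bits{k+g}$ to $\bits k$ with constant seed length. The input is determined by the seed, the output and the last $20g$ input bits (all of them, if there are fewer).
\end{lemma}
\begin{proof}
Let $\delta'=\delta/50$ and $\beta=20\delta'g$. If $k+g\le20g$, use Lemma~\ref{lem:short} with $\delta'$. Otherwise write $x=(u,v)$, where $|v|\in\{19g,19g+1\}$ and $h=|u|$ is even. Let $s=|v|-g$, so that $h+s=k$. Lemma~\ref{lem:short} gives an $(s,\beta,\delta')$-hash $\phi$ from $\bits{|v|}$ to $\bits s$. With $G$ from Lemma~\ref{lem:exp}, which ignores a possible extra bit of its index, output
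$$(w,\phi_{y_2}(v)),\qquad\mbox{where }w=G_\sigma(u)\mbox{ and }\sigma=\phi_{y_1}(v).$$
The seed, $w$ and $v$ determine $u$, which proves the last assertion.

Let $|X|\le2^k$, and let $\nu(u)$ count the elements of $X$ that begin with $u$. The mean $\bar\nu$ of $\nu$ is at most $2^s$, and its maximum is at most $2^{s+g}$. Put $e(w)=\E_\sigma\nu(G_\sigma^{-1}(w))-\bar\nu$. By Lemma~\ref{lem:exp},
$$\sum_we(w)^2\le2^{-2g}\sum_u\nu(u)^2\le2^{s-g}|X|.$$

Apply Lemma~\ref{lem:basic}(2) separately for each $u$. After discarding at most $\delta'|X|$ elements in expectation, each pair $(u,\sigma)$ comes from at most $2^\beta(1+\nu(u)/2^s)$ elements. Summing over $\sigma$ shows that each $w$ comes from at most $2^\beta(2\cdot2^s+e(w))$ elements.

Now discard the elements with $e(w)>2^s$. Their number is at most
$$3\cdot2^{\beta-s}\sum_we(w)^2\le3\cdot2^{\beta-g}|X|\le\delta'|X|.$$
Each $w$ now comes from at most $3\cdot2^{\beta+s}$ elements, and these have distinct strings $v$. Apply Lemma~\ref{lem:basic}(2) for each $w$, using the independent seed $y_2$. The resulting multiplicity is at most $2^{2\beta+2}\le2^{\delta g}$. In total we discarded at most $3\delta'|X|$ elements in expectation.
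\end{proof}

\subsection{Hashes Using Incidences and Designs}
The next lemma is an entropy form of the point-line condenser of Zuckerman~\cite{Zuc07}, which follows~\cite{BKSSW10}. We combine it with a linear merger, as in~\cite{Raz05}.

\begin{lemma}\label{lem:base}
There are constants $c_1$ and $K\ge4$, with $K$ a power of two, such that the following holds for every power of two $a\ge c_1$. There is an explicit seeded map $f$ from $\bits a$ to $\bits{a/K}$, with constant seed length, such that every random variable $x$ with at most $2^{a/c_1}$ values satisfies
$$H(x)\le\frac K2\,H(f_y(x)\mid y)+c_1.$$
\end{lemma}
\begin{proof}
Fix $\theta$ with $2/3<\theta<1/\kappa$. For large $a$ there is a prime $p$ with $a/3\le p\le\theta a/2$. View a string of length $a$ as a triple $(u,v,w)\in\mathbb F_{2^p}^3$. Let $\pi_0=(u,v)$ and $\pi_1=(w,uw+v)$. These are a line and a point on it, and together they determine the string. By Lemma~\ref{lem:inc}, every set $Y$ of at most $2^p$ strings satisfies $|Y|=O(\max_i|\pi_i(Y)|^\kappa)$.

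Choose a constant $s$ with $20(\theta\kappa)^s\le1$, and a power of two $K\in[10\kappa^s,20\kappa^s]$. Repeat the construction on both outputs, to depth $s$. This gives $2^s$ maps $\pi_i$ whose outputs have length at most $\theta^sa\le a/K$. If $c_1$ is large, every subset $Y$ of the support of $x$ satisfies
\begin{equation}\label{eq:proj}
|Y|=O\left(\max_i|\pi_i(Y)|^{\kappa^s}\right).
\end{equation}

For $y\in\bits{2^s}$, define $f_y(x)=\bigoplus_iy_i\pi_i(x)$. Order the values of $f_y(x)$ by decreasing probability. Let $R_y(x)$ be the position of $f_y(x)$ in this order, and let $\mu(x)=\E_y\log R_y(x)$. The value in position $R$ has probability at most $1/R$. Therefore $\E\,\mu(x)\le H(f_y(x)\mid y)$.

For an integer $h\ge0$, let $Y_h$ be the set of support points with $\mu(x)\le h$. Fix $i$, and write $y'$ for $y$ with bit $i$ flipped. For each $x\in Y_h$, some $y$ satisfies $R_y(x)R_{y'}(x)\le2^{2h}$. Since $\pi_i(x)=f_y(x)\oplus f_{y'}(x)$, we get $|\pi_i(Y_h)|=O(2^{4h})$. By (\ref{eq:proj}), $|Y_h|=O(2^{4\kappa^sh})$.

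It follows that $\sum_x2^{-5\kappa^s\mu(x)}=O(1)$. Gibbs' inequality now gives $H(x)\le5\kappa^s\,\E\,\mu(x)+O(1)$, and $5\kappa^s\le K/2$.
\end{proof}

We amplify this small gain with Nisan--Wigderson designs~\cite{NW94,Tre01}. As in the lossless condenser of~\cite{TUZ07}, the output is the list of tables that the reconstruction argument would use.

\begin{lemma}\label{lem:digest}
There is an integer constant $c\ge1$ such that the following holds for every integer $\lambda\ge1$ and every power of two $r\ge2^{c\lambda}$. There is an explicit $(r,\,3c2^{-\lambda}r,\,3c2^{-\lambda})$-hash from strings of length $r2^{4c\lambda}$ to strings of length $r2^{c\lambda}$, with seed length at most $3c^2\lambda$.
\end{lemma}
\begin{proof}
It suffices to construct, for each power of two $a\ge r2^{c\lambda}$, an $(r,2^{-\lambda}r,2^{-\lambda})$-hash from length $a$ to length $a2^{-\lambda}$ with seed length at most $c\lambda$. We then compose $3c$ such maps with independent seeds, using Lemma~\ref{lem:basic}(3) with $P$ constant.

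Compose the map of Lemma~\ref{lem:base} with itself $i=8\lambda$ times, using independent seeds. Call the result $f$. It has seed length $t=O(\lambda)$ and output length $a/K^i$. If $c$ is large, every $x$ with at most $2^r$ values satisfies
\begin{equation}\label{eq:iter}
H(f_z(x)\mid z)\ge(2/K)^iH(x)-c_1.
\end{equation}

Let $m=(K/2)^i2^{4\lambda}$. For a large constant $Q$, there are $m$ words in $[Q]^t$ of which any two agree in at most $2\lambda$ positions. Indeed, each word excludes at most $2^tQ^{t-2\lambda}$ words, so a greedy search succeeds in time $2^{O(\lambda)}$.

Let $Z$ be a $t\times Q$ array of random bits. The $j$th word selects one cell in each row, and the bits in these cells form a seed $z_j$. Let $Z_j$ denote the contents of all the other cells. For each $j'<j$, the seed $z_{j'}$ can take at most $2^{2\lambda}$ values once $Z_j$ is fixed. Let $T_j(x)$ list $f_{z_{j'}}(x)$ for all $j'<j$ and all these values.

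Our hash has seed $(j,Z_j)$, of length $O(\lambda)$, and output $T_j(x)$. The output has length at most $m2^{2\lambda}a/K^i\le a2^{-\lambda}$.

Let $x$ be uniform on a set of size at most $2^r$. The pair $(Z,T_j(x))$ determines $f_{z_{j'}}(x)$ for all $j'<j$. Also, $z_j$ is independent of $(x,Z_j)$. The chain rule and (\ref{eq:iter}) therefore give
$$r\ge\sum_{j=1}^mH\big(f_{z_j}(x)\mid Z,T_j(x)\big)\ge\sum_{j=1}^m\left((2/K)^iH\big(x\mid Z_j,T_j(x)\big)-c_1\right).$$
So the average of $H(x\mid Z_j,T_j(x))$ over $j$ is at most $2^{-4\lambda}r+c_1(K/2)^i$. This is at most $2^{-2\lambda}r$ when $c$ is large, because $r\ge2^{c\lambda}$. Apply Lemma~\ref{lem:basic}(1).
\end{proof}

\subsection{Running the Hashes Concurrently}
The next lemma reduces the excess length by a polynomial factor.

\begin{lemma}\label{lem:phase}
For every constant $0<\epsilon\le1/2$, every $k\ge1$ and every power of two $g$ above a constant $g_0(\epsilon)$, there is a power of two $g'<g$ and an explicit seeded map $f$ from $\bits{k+g}$ to $\bits{k+g'}$ with the following properties. Its seed length is $O(\log(g/g'))$, and every $X$ with $|X|\le2^k$ satisfies
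$$\E_y|f_y(X)|\ge(g'/g)^{5\epsilon}|X|.$$
\end{lemma}

After $t$ rounds we will hold a $k$-bit string $P_t$ that identifies the input up to $2^{r_t}$ candidates, where $r_t=g2^{-t}$. Lemma~\ref{lem:long} can halve $r_t$ with a constant seed, provided that nearly all the missing information is available in a string of $O(r_t)$ bits. We prepare this string on a separate \emph{track} for each $t$. A track that is $\ell$ rounds ahead of its deadline spends the next $\lceil\ell/2\rceil$ rounds on one application of Lemma~\ref{lem:digest}. The seed bits of those rounds make its loss and its error exponentially small in $\ell$.

\begin{proof}
{\bf Parameters.} Let $M$ be a large integer constant. Put $A=2^{cM}$ and $\epsilon_\ell=3c2^{-M(\ell+1)}$ for $\ell\ge0$. Choose $M$ so that
\begin{equation}\label{eq:M}
A\ge41\qquad\mbox{and}\qquad\sum_{\ell\ge0}2^\ell\epsilon_\ell\le\epsilon/2\le1/4.
\end{equation}
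Let $\delta=\min(\epsilon/2,1/(4A))$ and $T=\lfloor(\log g)/(cM+1)\rfloor$. Then $r_T\ge A^T$.

For $0\le s,\ell<T$, let $L_{s,\ell}$ be the map of Lemma~\ref{lem:digest} with $r=r_s$ and $\lambda=M(\ell+1)$. It is an $(r_s,\epsilon_\ell r_s,\epsilon_\ell)$-hash from length $A^{4(\ell+1)}r_s$ to length $A^{\ell+1}r_s$. Its seed length is at most $3c^2M(\ell+1)$.

The seed of $f$ begins with independent strings $y_0,\ldots,y_{T-1}$. Each has the same constant length, which is at least $9c^2M$ and is large enough for the rounds below. \emph{Time $s$} is the moment just before $y_s$ is read.

\medskip\noindent{\bf Construction.} Let $P_0$ be the first $k$ bits of the input. For each $0\le t<T$, let $V_{t,0}$ be the last $g$ bits. Whenever a string $V_{t,s}$ is defined, we pad it to length $A^{4(t-s+1)}r_s$. We perform two kinds of operations.
\begin{itemize}
\item \emph{Round $t$}, from time $t$ to time $t+1$. Using one part of $y_t$, compute $W_t=L_{t,0}(V_{t,t})$, which has length $Ar_t$. Using another part of $y_t$, apply Lemma~\ref{lem:long} with parameter $\delta$ to $(P_t,W_t)$. Let $P_{t+1}$ be the $k$-bit result, and let $B_t$ be the last $20Ar_t$ bits of $(P_t,W_t)$.
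\item \emph{A stage of track $t$}. Suppose $V_{t,s}$ is defined and its \emph{lag} $\ell=t-s$ is positive. The stage runs from time $s$ to time $s'=s+\lceil\ell/2\rceil$. It sets
$$V_{t,s'}=\big(L_{s,\ell}(V_{t,s}),\,B_s,\ldots,B_{s'-1}\big),$$
where the seed of $L_{s,\ell}$ is taken from $y_s,\ldots,y_{s'-1}$.
\end{itemize}
A stage has enough seed bits, because $\ell+1\le3\lceil\ell/2\rceil$. Its result has length at most $41A^{\ell+1}r_s$. By (\ref{eq:M}), this is at most
$$2^{-\ell}A^{2(\ell+1)}r_s\le A^{4(t-s'+1)}r_{s'},$$
as required. Each stage replaces the lag $\ell$ by $\lfloor\ell/2\rfloor$, so $V_{t,t}$ is ready at time $t$. All the strings have length polynomial in $k+g$.

For fixed seeds, Lemma~\ref{lem:long} shows that $P_{t+1}$ and $B_t$ determine $P_t$. Hence
\begin{equation}\label{eq:back}
(P_{s'},B_s,\ldots,B_{s'-1})\mbox{ determines }P_s\qquad\mbox{for all }s<s'.
\end{equation}

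\medskip\noindent{\bf Multiplicities.} Fix $X$ with $|X|\le2^k$. We define sets $X=X_0\supseteq X_1\supseteq\cdots\supseteq X_T$, where $X_s$ depends only on $y_0,\ldots,y_{s-1}$. Each operation that starts at time $s$ will discard a subset of $X_s$. The set $X_{s+1}$ consists of the elements of $X_s$ that are not discarded by an operation ending at time $s+1$. We maintain two properties.
\begin{enumerate}
\item[(a)] $P_s$ has multiplicity at most $2^{r_s}$ on $X_s$.
\item[(b)] If $V_{t,s}$ is defined, then $(P_s,V_{t,s})$ has multiplicity at most $2^h$ on $X_s$, where $h=r_t\sum_{j>t-s}2^j\epsilon_j$.
\end{enumerate}
Both hold at time $0$.

Consider a stage of lag $\ell$ from time $s$ to time $s'$. Its seed is independent of $X_s$ and of the functions $P_s$ and $V_{t,s}$. By (a), Lemma~\ref{lem:basic}(3) applies. It discards at most $\epsilon_\ell|X_s|$ elements in conditional expectation. On the remaining elements, $(P_s,L_{s,\ell}(V_{t,s}))$ has multiplicity at most $2^{h+\epsilon_\ell r_s}$. Now $\epsilon_\ell r_s=r_t2^\ell\epsilon_\ell$, and by (\ref{eq:back}) this pair is determined by $(P_{s'},V_{t,s'})$. So (b) holds for $V_{t,s'}$.

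This argument does not require the stage to be independent of the other operations that read the same bits. Those operations can only remove further elements.

Consider round $t$. By (a), (b), (\ref{eq:M}) and Lemma~\ref{lem:basic}(3), the pair $(P_t,W_t)$ has multiplicity at most $2^{r_t/4}$ after discarding an expected fraction of at most $\epsilon_0$. Apply Lemma~\ref{lem:basic}(3) again to the second hash of the round, this time with $P$ constant. It discards an expected fraction of at most $\delta$, and multiplies the multiplicity by at most $2^{\delta Ar_t}\le2^{r_t/4}$. So (a) holds at time $t+1$.

\medskip\noindent{\bf Survivors.} Let $p_s=\E|X_s|$. We show by induction that $p_{s+1}\ge(1-\epsilon)p_s$. Since $\epsilon\le1/2$, the induction hypothesis gives $p_{s-j}\le2^jp_s$ for $0\le j\le s$.

For each $\ell\ge1$, at most one stage of lag $\ell$ ends at time $s+1$, namely one on track $s+1+\lfloor\ell/2\rfloor$. It starts at time $s-j$ with $j=\lceil\ell/2\rceil-1\le\ell$. It therefore discards at most $\epsilon_\ell p_{s-j}\le2^\ell\epsilon_\ell p_s$ elements in expectation. Adding the discards of round $s$, we get
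$$p_{s+1}\ge\Big(1-\delta-\sum_{\ell\ge0}2^\ell\epsilon_\ell\Big)p_s\ge(1-\epsilon)p_s.$$

\medskip\noindent{\bf Output.} Let $U$ consist of $B_0,\ldots,B_{T-1}$ and the last $g$ input bits. It has length $O(g)$, and $(P_T,U)$ is injective by (\ref{eq:back}). Apply to $U$ the $(r_T,0,1/2)$-hash of Lemma~\ref{lem:guv}, with a fresh seed of length $O(\log g)$. Output $P_T$ followed by the result.

By (a) and Lemma~\ref{lem:basic}(3), the expected number of distinct outputs on $X$ is at least
$$\tfrac12(1-\epsilon)^T|X|\ge2^{-2\epsilon T-1}|X|.$$
The output length is $k+O(g2^{-T}+\log g)$. Put $g'=g2^{-\lfloor T/2\rfloor}$. For large $g$, the output fits in $k+g'$ bits and $2^{-2\epsilon T-1}\ge(g'/g)^{5\epsilon}$. The total seed length is $O(\log g)=O(\log(g/g'))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hash}]
Pad the input so that $g$ is a power of two, and let $\epsilon=\min(\eta/5,1/2)$. Apply Lemma~\ref{lem:phase} repeatedly, with independent seeds, until the excess length is at most $g_0(\epsilon)$. Each application acts on the image of $X$ under the previous ones, which has size at most $2^k$.

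The ratios $g/g'$ telescope. So the total seed length is $O(\log g)$, and the expected size of the final image is at least $g^{-5\epsilon}|X|$. Deleting the remaining excess bits divides this size by at most the constant $2^{g_0(\epsilon)}$.
\end{proof}

\end{document}
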